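\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hT}{\widehat{\Theta}}
\DeclareMathOperator{\supp}{supp}
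\DeclareMathOperator{\dist}{dist}

\title{A Zero-One Law for the Synchronization of Stochastic Gradient Descent in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether two runs of stochastic gradient descent that start from different weights and see the same data learn the same function. The setting is least squares regression with a scalar real analytic model, such as a deep network with analytic activations, and with data that have a positive density on a connected open set. Suppose that a single run converges in total variation to a stationary law that satisfies a pointwise non-degeneracy condition. We prove a zero-one law: either the predictions of all runs attracted to this law synchronize, or those of two runs initialized independently from it almost surely do not. No convexity, no smallness of the learning rate and no hypothesis on the two-point motion are needed. For bounded data and weights, a negative top Lyapunov exponent then implies almost sure exponential synchronization of the predictions, even if symmetries keep the weights apart. We also prove a partial converse, and we verify the hypotheses for small learning rates when the critical points of the risk are non-degenerate and excited by the noise.
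\end{abstract}

\section{Introduction}

A model trained by stochastic gradient descent (SGD) \cite{RM} depends on two random inputs, the initialization and the stream of data. A basic question is whether the first of them is eventually forgotten. Gess, Kassing and Konarovskyi \cite{GKK} formulate it as asymptotic global stability: do two runs driven by the same data satisfy
\begin{equation}\label{eq:weights}
|Z_n(z)-Z_n(z')|\to0\quad\text{in probability?}
\end{equation}
They point out that this is a property of the two-point motion, and they construct stochastic modified flows that approximate this motion on bounded time intervals. Here we treat the infinite time question for SGD itself. Three difficulties have to be addressed: (1) symmetries and finitely many clusters, (2) the passage from local to global stability, and (3) non-convex risks at small learning rates.

We first fix the setting. A model is a function $f:\R^d\times\R^{n_0}\to\R$, and $f_z=f(z,\cdot)$ is the \emph{predictor} with weights $z$. For a batch $\theta=(x_b,y_b)_{b=1}^B$ of $B\geq1$ samples and a weight decay $\kappa\geq0$, let
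\[
\tilde R(z,\theta)=\frac1{2B}\sum_{b=1}^B(f(z,x_b)-y_b)^2+\frac\kappa2|z|^2 .
\]
With the learning rate $\eta>0$ and $\gamma=1-\eta\kappa$, one step of SGD is the map
\begin{equation}\label{eq:step}
\varphi_\theta(z)=z-\eta\nabla\tilde R(z,\theta)=\gamma z+\frac\eta B\sum_{b=1}^B\big(y_b-f(z,x_b)\big)\nabla f(z,x_b),
\end{equation}
where $\nabla$ always acts on the weights. Given i.i.d.\ batches $\theta_n$, $n\in\Z$, we set $Z_0(z)=z$ and $Z_{n+1}(z)=\varphi_{\theta_n}(Z_n(z))$. The transition kernel of this chain is denoted by $P$. Put
\[
V(z)=\operatorname{span}\{\nabla f(z,x):x\in\R^{n_0}\}.
\]
We call $z$ \emph{regular} if $\dim V(z)\geq3$, if $V(z)$ is not orthogonal to $V(\gamma z)$, and if $\eta|\nabla f(z,x)|^2\neq\gamma$ for at least one $x$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(A1)] The model $f$ is real analytic and $\gamma\neq0$. The samples $(x_b,y_b)$ are i.i.d.\ with a Lebesgue density that is positive on a connected open set $\cD\subseteq\R^{n_0+1}$ and zero elsewhere.
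\item[(A2)] The probability measure $\pi$ is invariant for $P$, and $\pi(\cA)=1$ for
\[
\cA=\{z\in\R^d:\|P^n(z,\cdot)-\pi\|_{TV}\to0\}.
\]
\item[(A3)] The set $S=\supp\pi$ contains a regular point. For every $\theta\in\cD^B$, it also contains a point at which $D\varphi_\theta$ is invertible.
\end{enumerate}
\end{assumption}

Condition (A1) allows networks of any depth and width with activations such as $\tanh$ or GELU. It requires noisy labels, and it excludes finite data sets and ReLU networks. Condition (A2) is the usual ergodicity of a single run, and Lemma~\ref{lem:harris} gives a criterion for it. There may be other invariant measures, and $\pi$ may be singular. The conditions in (A3) have to be checked at single points only. In particular, the steps $\varphi_\theta$ need not be injective or locally invertible.

\medskip
\textbf{(1) Symmetries and finitely many clusters:} For neural networks, \eqref{eq:weights} is in general too much to ask. Let $\sigma$ be an orthogonal map with $f_{\sigma z}=f_z$ for all $z$, for example a permutation of neurons. Then $Z_n(\sigma z)=\sigma Z_n(z)$, so \eqref{eq:weights} fails for $z\in\cA$ and $z'=\sigma z$ unless $\sigma$ fixes $S$ pointwise. The meaningful question concerns the predictors. For general random maps, Le Jan \cite{LeJan} showed that the runs either spread over a continuum or gather in a finite number of moving clusters, and this number can be arbitrary. One might therefore expect that a non-convex risk can sustain several clusters with different predictors. Our main result rules this out. We fix a compact set $X\subset\R^{n_0}$ with non-empty interior and write $\|\cdot\|_X$ for the supremum norm on $X$.

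\begin{theorem}[see Theorem~\ref{thm:main}]\label{thm:A}
Under Assumption~\ref{ass}, exactly one of the following statements holds.
\begin{enumerate}
\item[(S)] There is a stationary sequence of random predictors $f_n^*$, where $f_n^*$ is a function of the past data $(\theta_j)_{j<n}$ alone, such that for every $z\in\cA$
\[
\|f_{Z_n(z)}-f_n^*\|_X\to0\quad\text{in probability.}
\]
\item[(D)] If the initializations $\xi,\xi'$ are independent of each other and of the data, and their laws are absolutely continuous with respect to $\pi$, then
\[
\lim_{\eps\to0}\limsup_{n\to\infty}\p\big(\|f_{Z_n(\xi)}-f_{Z_n(\xi')}\|_X\leq\eps\big)=0 .
\]
In particular, $\|f_{Z_n(\xi)}-f_{Z_n(\xi')}\|_X\to0$ has probability zero.
\end{enumerate}
\end{theorem}

Thus the data determine either one predictor or a continuum of predictors. Both cases occur, see Example~\ref{ex}.

\medskip
\textbf{(2) From local to global stability:} The top Lyapunov exponent
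\[
\lambda=\lim_{n\to\infty}\frac1n\int\E\log\|DZ_n(z)\|\,\pi(dz)
\]
describes infinitesimal perturbations of one run. General criteria that deduce synchronization from $\lambda<0$ assume in addition that distant points can be steered together \cite{Bax,FGS,Newman1,Newman2,GGH}. Symmetries can make this impossible. Theorem~\ref{thm:A} removes the need for such an assumption.

\begin{theorem}\label{thm:B}
Let Assumption~\ref{ass} hold, and let $\cD$ and $S$ be bounded.
\begin{enumerate}
\item[(a)] If $\lambda<0$, then (S) holds, and for all $z,z'\in\cA$, almost surely,
\[
\limsup_{n\to\infty}\frac1n\log\|f_{Z_n(z)}-f_{Z_n(z')}\|_X\leq\lambda .
\]
\item[(b)] Suppose that $V(z)=\R^d$ for some $z\in S$, and that $\sup_{O\times\cD^B}\eta\|\nabla^2\tilde R\|<1$ for an open ball $O\supset S$. If $\lambda>0$, then (D) holds.
\end{enumerate}
\end{theorem}

\textbf{(3) Non-convex risks at small learning rates:} For small $\eta$, the dynamical hypotheses follow from conditions at the critical points of the risk $R(z)=\E\tilde R(z,\theta_0)$. The number of local minima and the heights of the barriers between them play no role.

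\begin{theorem}\label{thm:C}
Let (A1) hold with bounded $\cD$ and $d\geq3$, and let $K\subset\R^d$ be compact. Assume that every critical point $s\in K$ of $R$ is non-degenerate, that $V(s)=\R^d$ if $s$ is a local minimum, and that otherwise some eigenvector of $\nabla^2R(s)$ with negative eigenvalue is not orthogonal to $V(s)$. Then there is $\eta_0>0$ such that, for $\eta<\eta_0$, every ergodic invariant probability measure $\pi$ supported in $K$ satisfies (A2), (A3) and $\lambda<0$. Hence the conclusion of Theorem~\ref{thm:B}(a) holds for $\pi$.
\end{theorem}

These results compare runs that are attracted to the same stationary law. They give no bound on the time at which synchronization sets in. If $z\mapsto f_z$ is injective on $S$, then by tightness (S) yields \eqref{eq:weights} for all $z,z'\in\cA$.

The proof rests on a feature of the regression loss. If a sample is labelled with the current prediction of one run, then this run only feels the weight decay, whereas a run with another prediction receives a gradient step. Such samples need not lie in $\cD$, but they can be reached by analytic continuation. We use them to show that two runs with different predictors have no common observable. This makes the passage from one cluster to another a smoothing operation, which turns out to be incompatible with a finite number $k\geq2$ of predictors.

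\medskip
\textbf{Overview of the literature.} The finite cluster picture is due to Le Jan \cite{LeJan}, see also \cite[Lemma~2.19]{FGS}. Conditions for a single cluster were given by Baxendale \cite{Bax}, Flandoli, Gess and Scheutzow \cite{FGS}, Newman \cite{Newman1,Newman2} and, recently, Gess, Gvalani and Hu \cite{GGH}. They combine local stability with a global condition on the two-point motion. For the ergodic theory of random maps with negative exponents we refer to \cite{BM}, and for a system with two clusters to \cite{ES}. The closest analogue of our result is Antonov's theorem \cite{Antonov} for random circle homeomorphisms, where finitely many clusters are always explained by a symmetry. It relies on the cyclic order.

For strongly convex risks, two runs of SGD contract in mean square \cite{DDB}. In the non-convex case, the long-time law of one run is studied in \cite{SZ} for separable losses and in \cite{AIMM} by large deviations. Local stability near minimizers and near collapsed subnetworks is analyzed in \cite{CE,STF,CKYG}. The experiments in \cite{SD,AKRR} document how strongly the trained function can depend on the initialization when the data order is fixed. We are not aware of an earlier result on exact global synchronization in function space for general non-convex models.

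Several ideas in the proofs have classical sources. The stabilization of ranks comes from discrete time control theory \cite{JS}. Lemma~\ref{lem:smooth} is a qualitative relative of the smoothing of Radon transforms under a bracket condition \cite{CNSW}. The equal masses of the clusters are obtained by Le Jan's argument. The extremal sets in the proof of Theorem~\ref{thm:main} are modelled on the equality case of Hoffman's ratio bound \cite{Haemers} and on Friedman's weight argument for road colourings \cite{Friedman}. Concentration of stationary laws at local minima, which we use for Theorem~\ref{thm:C}, is known in various forms \cite{FP,AIMM}.

\medskip
\textbf{Organization of the paper.} Section~\ref{sec:motion} describes the geometry of one run and of a pair of runs. Its main statement is Proposition~\ref{prop:two}. Section~\ref{sec:sync} proves the zero-one law, Theorem~\ref{thm:main}, and derives Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:C} from it.

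\section{One-point motion and two-point motion}\label{sec:motion}

In this section we study the iterates of SGD as analytic functions of the data. Assumption~\ref{ass} is in force unless stated otherwise. The law of a batch is equivalent to Lebesgue measure on the connected open set $\Theta=\cD^B$, and \eqref{eq:step} is defined and analytic for all $\theta$ in $\hT=\R^{(n_0+1)B}$. For a word $w=(\theta^1,\dots,\theta^m)$ we put $\varphi_w=\varphi_{\theta^m}\circ\dots\circ\varphi_{\theta^1}$. Submanifolds are embedded and analytic, and $\cH^r$ is the $r$-dimensional Hausdorff measure.

We use the following facts without further comment. The zero set of a non-zero analytic function on a connected manifold is null. Hence an analytic map on such a manifold attains its maximal rank, the \emph{generic rank}, on an open set of full measure. If this rank is $s$, the image of the volume measure is absolutely continuous with respect to a countable sum of volume measures of $s$-dimensional submanifolds.

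\begin{lemma}\label{lem:cont}
Let $M$ be a connected analytic manifold, and let $\Psi:M\times\hT\to\R^q$ be analytic with rank at most $\dim M$ on some non-empty open set. Suppose that $\Psi(\cdot,\bar\theta)$ is an immersion at $a\in M$. Then $\Psi$ maps a neighbourhood of $(a,\bar\theta)$ into the submanifold parametrized near $a$ by $\Psi(\cdot,\bar\theta)$. In particular, the range of $\partial_\theta\Psi(a,\bar\theta)$ is tangent to this submanifold.
\end{lemma}

\begin{proof}
The minors of order $\dim M+1$ vanish identically. So the rank equals $\dim M$ near $(a,\bar\theta)$, and the constant rank theorem applies.
\end{proof}

For $\zeta\in\R^d$ and $x\in\R^{n_0}$, let $\theta(\zeta,x)\in\hT$ be the batch that consists of $B$ copies of $(x,f(\zeta,x))$. With $v_x=\nabla f(\zeta,x)$, we have at $\theta=\theta(\zeta,x)$
\begin{equation}\label{eq:self}
\varphi_\theta(\zeta)=\gamma\zeta,\qquad D\varphi_\theta(\zeta)=A_x:=\gamma I-\eta\,v_x\otimes v_x,\qquad\partial_{y_1}\varphi_\theta(\zeta)=\frac\eta B\,v_x .
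\end{equation}
Note that $A_xv_x=(\gamma-\eta|v_x|^2)v_x$. If $\eta|\nabla f(\zeta,\cdot)|^2\not\equiv\gamma$, then $A_x$ is invertible for $x$ in a dense open set, and consequently $D\varphi_\theta(\zeta)$ is invertible for a.e.\ $\theta$.

\subsection{One-point motion}

\begin{lemma}\label{lem:01}
If an analytic function $a:\R^d\to\R$ does not vanish identically on $S$, then $\pi(a=0)=0$. In particular, $\pi$-a.e.\ point is regular, and for each $\theta\in\Theta$ the matrix $D\varphi_\theta$ is invertible $\pi$-a.e.
\end{lemma}

\begin{proof}
Let $z\in\cA$. The function $w\mapsto a(\varphi_w(z))$ is analytic on $\Theta^m$, so $P^m(z,\{a=0\})\in\{0,1\}$. Letting $m\to\infty$ gives $\pi(a=0)\in\{0,1\}$, and the value $1$ would force $a=0$ on $S$. The remaining claims follow from (A3). Indeed, given a regular point, there is an analytic function that is non-zero at this point and is non-zero only at regular points.
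\end{proof}

For $z\in\R^d$, let $r_m(z)$ be the generic rank of $p_m(w)=\varphi_w(z)$ on $\Theta^m$, with $r_0(z)=0$. It is also the maximal rank on $\hT^m$. The next lemma uses only (A1).

\begin{lemma}\label{lem:rank}
Let $Dp_m(w)$ have rank $r_m(z)$ and range $E$, and let $\zeta=p_m(w)$ satisfy $\eta|\nabla f(\zeta,\cdot)|^2\not\equiv\gamma$. Then $r_{m+1}(z)\geq r_m(z)$, and equality implies $V(\zeta)\subseteq E$.
\end{lemma}

\begin{proof}
Let $A_x$ be invertible. By \eqref{eq:self}, the range of $Dp_{m+1}(w,\theta(\zeta,x))$ contains $A_xE+\R v_x$, which gives the inequality. In the case of equality, $v_x\in A_xE$, and therefore $v_x\in E$. Such $x$ are dense.
\end{proof}

\begin{proposition}\label{prop:one}
There are $r\in\N$ and a Borel set $S_0\subseteq\cA$ of regular points, with $\pi(S_0)=1$ and $P(z,S_0)=1$ for $z\in S_0$, such that the following holds.
\begin{enumerate}
\item[(i)] For $z\in S_0$, the sequence $r_m(z)$ is non-decreasing with limit $r$. If $r_m(z)=r$, then $P^m(z,\cdot)\ll\pi$.
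\item[(ii)] The measure $\pi$ is equivalent to the restriction of $\cH^r$ to a Borel set $N^\pi$. This set is covered by countably many connected $r$-dimensional submanifolds $N$ such that $(\zeta,\theta)\mapsto\varphi_\theta(\zeta)$ has rank at most $r$ on $N\times\hT$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S_1$ be the set of $z$ such that, for all $m\geq0$, the point $Z_m(z)$ is a.s.\ regular and in $\cA$. It has full measure. For $z\in S_1$, Lemma~\ref{lem:rank} shows that $r_m(z)$ is non-decreasing, with limit $r(z)$, say. For large $m$, the measure $P^m(z,\cdot)$ is absolutely continuous with respect to $\cH^{r(z)}$. It is carried by countably many manifolds $N=p_m(W)$, where $W$ is a small ball on which the rank of $p_m$ is maximal. The rank bound in (ii) holds for these manifolds because $r_{m+1}(z)=r(z)$.

By convergence in total variation, $\pi\ll\cH^{r(z)}$, and $\pi$ is carried by the union of all these $r(z)$-dimensional manifolds. These two properties determine $r=r(z)$, which is therefore independent of $z$. Let $N^\pi$ be the part of the union on which the density of $\pi$ is positive. Then the set $S_0$ of all $z\in S_1$ with $P^m(z,N^\pi)=1$ for every $m$ has the required properties.
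\end{proof}

\subsection{Two-point motion}

We first show that an observable of one run whose level sets are respected by SGD is of a very special kind.

\begin{definition}
A \emph{factor} is a pair $(N,g)$, where $N$ is a connected $r$-dimensional submanifold consisting of regular points and $g:N\to\R^c$ is an analytic submersion. We write $F(\zeta)=\ker Dg(\zeta)\subseteq T_\zeta N$. The factor is \emph{normal} if $V(\zeta)\perp F(\zeta)$ for all $\zeta\in N$, and \emph{tangent} if $V(\zeta)\subseteq F(\zeta)$ for all $\zeta\in N$. It is \emph{carried into} a factor $(N_+,g_+)$ at $(\zeta^*,\theta^*)\in N\times\hT$ if $D\varphi_{\theta^*}(\zeta^*)$ is invertible and, for all $(\zeta,\theta)\in N\times\hT$ near $(\zeta^*,\theta^*)$,
\[
\varphi_\theta(\zeta)\in N_+,\qquad D\varphi_\theta(\zeta)F(\zeta)=F_+(\varphi_\theta(\zeta)),\quad\text{where }F_+=\ker Dg_+ .
\]
\end{definition}

\begin{lemma}\label{lem:type}
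Let $(N,g)$ be carried into $(N_+,g_+)$ at $(\zeta^*,\theta^*)$. Then $(N,g)$ is normal or tangent. If it is tangent, then $(N_+,g_+)$ is not normal, and the range of $\partial_\theta\varphi_{\theta^*}(\zeta^*)$ is contained in $F_+(\varphi_{\theta^*}(\zeta^*))$.
\end{lemma}

\begin{proof}
\emph{Step 1: continuation.} Apply Lemma~\ref{lem:cont} to the manifold $M=\{(\zeta,e):\zeta\in N,\ e\in F(\zeta)\}$ and the map
\[
\Psi(\zeta,e,\theta)=(\varphi_\theta(\zeta),D\varphi_\theta(\zeta)e).
\]
The rank hypothesis holds because, near $(\zeta^*,0,\theta^*)$, the values of $\Psi$ lie in the total space of $F_+$, which has the same dimension as $M$. We obtain the following. Let $\bar\zeta\in N$ and $\bar\theta\in\hT$ be \emph{any} points such that $D\varphi_{\bar\theta}(\bar\zeta)$ is invertible, and put $G=g\circ\varphi_{\bar\theta}^{-1}$, with the local inverse at $\bar\zeta$. Then, for $(\zeta,\theta)\in N\times\hT$ near $(\bar\zeta,\bar\theta)$, the point $\varphi_\theta(\zeta)$ lies in the domain of $G$, and
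\begin{equation}\label{eq:transport}
D\varphi_\theta(\zeta)F(\zeta)=\ker DG(\varphi_\theta(\zeta)).
\end{equation}

\emph{Step 2: the two types.} Fix $\zeta\in N$, write $F=F(\zeta)$, and choose $\bar x$ such that $A_{\bar x}$ is invertible. By \eqref{eq:self} and \eqref{eq:transport}, the space $F_1=A_xF=\ker DG(\gamma\zeta)$ is the same for all $x$ near $\bar x$.

Suppose that $F_1\neq F$. As $F_1\subseteq F+\R v_x$, we get $F+F_1=F+\R v_x$ and $v_x\notin F$. Since $v_x$ is an eigenvector of $A_x$, also $v_x\notin F_1$. For $e\in F\cap F_1$ we have $\eta(v_x\cdot e)v_x=\gamma e-A_xe\in F_1$, and so $v_x\cdot e=0$. Thus all $v_x$ with $x$ near $\bar x$ lie in the orthogonal complement of $F\cap F_1$ in $F+F_1$, which has dimension two. By analyticity these vectors span $V(\zeta)$. This contradicts the regularity of $\zeta$.

Hence $A_xF=F$, which means that $v_x\in F$ or $v_x\perp F$, for every $x$ near $\bar x$. The squared norms of the projections of $v_x$ onto $F$ and onto $F^\perp$ are analytic in $x$, and their product vanishes on an open set. So $V(\zeta)\perp F$ or $V(\zeta)\subseteq F$. These two conditions on $\zeta$ are closed and mutually exclusive, and $N$ is connected. This proves the first claim. From now on, let $(N,g)$ be tangent.

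\emph{Step 3: the next factor is not normal.} Otherwise,
\[
\nabla f(\varphi_\theta(\zeta^*),x')\cdot D\varphi_\theta(\zeta^*)e=0
\]
for all $x'$, all $e\in F(\zeta^*)$ and all $\theta$ near $\theta^*$, hence for all $\theta\in\hT$. Taking $\theta=\theta(\zeta^*,x)$ and $e=\nabla f(\zeta^*,x)$, we obtain $V(\gamma\zeta^*)\perp V(\zeta^*)$. This contradicts the regularity of $\zeta^*$.

\emph{Step 4: the data do not move the factor.} Let $L$ be the connected component of $\zeta^*$ in its level set of $g$, so that $T_\zeta L=F(\zeta)$. For inputs $\mathbf x=(x_b)_{b=1}^B$, let $\Phi_{\mathbf x}(\zeta)=(f(\zeta,x_b))_{b=1}^B$, $\zeta\in L$. At the batch $\theta=(\mathbf x,\Phi_{\mathbf x}(\zeta))$ we have $\varphi_\theta(\zeta)=\gamma\zeta$ and
\begin{equation}\label{eq:batch}
D\varphi_\theta(\zeta)=\gamma I-\frac\eta B\sum_b\nabla f(\zeta,x_b)\otimes\nabla f(\zeta,x_b).
\end{equation}
Choose $(\bar\zeta,\bar{\mathbf x})\in L\times\R^{n_0B}$ such that \eqref{eq:batch} is invertible and the rank of $D\Phi_{\bar{\mathbf x}}(\bar\zeta)$ is maximal among all such pairs. Each of these conditions holds on a dense open set. Let $G$ be associated with $\bar\zeta$ and $\bar\theta=(\bar{\mathbf x},\Phi_{\bar{\mathbf x}}(\bar\zeta))$ as in Step~1.

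By \eqref{eq:transport}, $\psi(\theta)=G(\varphi_\theta(\zeta))$ does not depend on $\zeta\in L$ near $\bar\zeta$. Since $V(\zeta)\subseteq F(\zeta)$, the matrix \eqref{eq:batch} preserves $F(\zeta)$. So \eqref{eq:transport} also gives $\ker DG(\gamma\zeta)=F(\zeta)$, and thus $G(\gamma\zeta)=G(\gamma\bar\zeta)$ for $\zeta\in L$ near $\bar\zeta$.

Now fix $\mathbf x$ near $\bar{\mathbf x}$. The map $\Phi_{\mathbf x}$ has constant rank near $\bar\zeta$, so it maps a small neighbourhood of $\bar\zeta$ onto a submanifold of $\R^B$. Every label vector $\mathbf y$ close to $\Phi_{\mathbf x}(\bar\zeta)$ has a nearest point $\Phi_{\mathbf x}(\zeta)$ on this submanifold. At this $\zeta$, the vector $\sum_b(y_b-f(\zeta,x_b))\nabla f(\zeta,x_b)$ is orthogonal to $T_\zeta L$. It also lies in $V(\zeta)\subseteq T_\zeta L$, and so it vanishes. Therefore
\[
\psi(\mathbf x,\mathbf y)=G(\gamma\zeta)=G(\gamma\bar\zeta).
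\]
By analyticity in $\mathbf y$, the function $\psi$ is constant near $\bar\theta$. Hence $(\zeta,\theta)\mapsto\varphi_\theta(\zeta)$ maps an open subset of $L\times\hT$ into a level set of $G$, which has dimension $\dim L$. Lemma~\ref{lem:cont} at $(\zeta^*,\theta^*)$ shows that the range of $\partial_\theta\varphi_{\theta^*}(\zeta^*)$ lies in $D\varphi_{\theta^*}(\zeta^*)F(\zeta^*)=F_+(\varphi_{\theta^*}(\zeta^*))$.
\end{proof}

We turn to pairs of runs. Let
\[
\Delta=\{(\zeta,\zeta'):f_\zeta=f_{\zeta'}\},
\]
which is a closed equivalence relation. Fix $z,z'\in S_0$, put $p_m(w)=\varphi_w(z)$ and $p'_m(w)=\varphi_w(z')$, and let $m$ be so large that both generic ranks equal $r$. By Cramer's rule, the $r\times r$ minors of $Dp_m$ define finitely many analytic vector fields on $\Theta^m$ that lie in $\ker Dp_m$ and span it wherever the rank is $r$. Let $\fg_m$ be the Lie algebra generated by these fields and the corresponding fields for $p'_m$, and set
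\[
c_m(z,z')=\dim\Theta^m-\max_w\dim\fg_m(w).
\]
This is a Borel function of $(z,z')$, since it is determined by the ranks of countably many matrices with continuous entries.

We call $w$ \emph{generic} if the ranks of $Dp_m$, $Dp'_m$ and $\fg_m$ are maximal at $w$. Generic words form an open set of full measure. Near a generic word, the Frobenius theorem gives an analytic submersion $h_m$ into $\R^{c_m}$ whose level sets are the integral manifolds of $\fg_m$. Locally,
\begin{equation}\label{eq:common}
h_m=g_m\circ p_m=g'_m\circ p'_m,
\end{equation}
where $g_m$ and $g'_m$ are submersions on the $r$-dimensional local images $N_m$ and $N'_m$ of $p_m$ and $p'_m$. Every local analytic function that is constant along the fibres of both maps is a function of $h_m$. So $c_m$ counts the independent quantities that can be read off from either run.

\begin{proposition}\label{prop:two}
For all $z,z'\in S_0$, one of the following statements holds.
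\begin{enumerate}
\item[(a)] For all large $m$, we have $(Z_m(z),Z_m(z'))\in\Delta$ a.s.
\item[(b)] For all large $m$, we have $c_m(z,z')=0$ and $(Z_m(z),Z_m(z'))\notin\Delta$ a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
We only consider lengths for which both generic ranks equal $r$. Call a word \emph{good} if all its prefixes of such lengths are generic, all points visited by the two runs are regular, and each step has an invertible derivative at the point to which it is applied. Almost every word is good.

\emph{Step 1: stabilization.} At a good word $(w,\theta)\in\Theta^{m+1}$, the map $p_{m+1}(\cdot,\theta)=\varphi_\theta\circ p_m$ has rank $r$. So $h_{m+1}(\cdot,\theta)$ is a submersion. It is constant along the fibres of $p_m$ and $p'_m$, and thus $c_{m+1}\leq c_m$. Hence $c_m$ equals a constant $c$ for large $m$, and we restrict ourselves to such $m$.

Suppose that $c=0$ and that $(p_m,p'_m)\in\Delta$ with positive probability. Then $f(p_m(w),x)=f(p'_m(w),x)$ for all $w$ and $x$. This function of $w$ is annihilated by $\fg_m$ and is therefore constant. So $V(p_m(w))$ is orthogonal to the range of $Dp_m(w)$. At a good word it is also contained in this range, by Lemma~\ref{lem:rank}, and it is non-zero. This contradiction proves (b). In the remaining steps we assume $c\geq1$ and prove (a).

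\emph{Step 2: the predictions come close.} Fix an input $x_0$. We claim that, for all large $m$, there is $w\in\Theta^m$ such that $\zeta=p_m(w)$ and $\zeta'=p'_m(w)$ satisfy
\begin{equation}\label{eq:close}
\eta\,|f(\zeta,x_0)-f(\zeta',x_0)|\,\|\nabla^2f(\zeta',x_0)\|<|\gamma| .
\end{equation}
Suppose that this fails for infinitely many $m$. For these $m$, the difference $f(p_m,x_0)-f(p'_m,x_0)$ has no zero, so it has constant sign on the connected set $\Theta^m$. Therefore
\begin{multline*}
\E\big|\tanh f(Z_m(z),x_0)-\tanh f(Z_m(z'),x_0)\big|\\
=\big|\E\tanh f(Z_m(z),x_0)-\E\tanh f(Z_m(z'),x_0)\big|,
\end{multline*}
and the right-hand side tends to zero because $z,z'\in\cA$. Both runs are tight. So the left-hand side of \eqref{eq:close} tends to zero in probability along these $m$, a contradiction.

\emph{Step 3: the common factor is normal.} Fix a large $m$. Some word satisfies $p'_m(w)\in S_0$. By Proposition~\ref{prop:one}(i), there is then $l\geq1$ such that the derivative of $p'_{m+l}$ with respect to the last $l$ letters has rank $r$ at some word, and hence at almost every word. Take a good word in $\Theta^{m+l}$ with this property whose prefix $w\in\Theta^m$ satisfies \eqref{eq:close}. The prefixes $w$ that arise in this way form a set of positive measure.

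At the prefixes of length $j=m,\dots,m+l$, formula \eqref{eq:common} defines factors $(N_j,g_j)$ and $(N'_j,g'_j)$. Here we use that regularity is an open condition. For $j<m+l$ and $\theta$ near the $(j+1)$-th letter, we can write $h_{j+1}(\cdot,\theta)=\psi_\theta\circ h_j$. This gives, locally,
\begin{equation}\label{eq:equiv}
g_{j+1}\circ\varphi_\theta=\psi_\theta\circ g_j\ \text{ on }N_j,\qquad g'_{j+1}\circ\varphi_\theta=\psi_\theta\circ g'_j\ \text{ on }N'_j .
\end{equation}
So each factor is carried into the next one. Suppose that $(N'_m,g'_m)$ is tangent. By Lemma~\ref{lem:type} and induction, $(N'_j,g'_j)$ is then tangent for $m\leq j<m+l$. By the same lemma, the derivative of $p'_{m+l}$ with respect to each of the last $l$ letters takes values in $\ker Dg'_{m+l}$. This space has dimension $r-c<r$, which contradicts the choice of the word. Hence $(N'_m,g'_m)$ is normal.

\emph{Step 4: labelling with the first run.} Let $\zeta=p_m(w)$, $\zeta'=p'_m(w)$ and $F'=\ker Dg'_m(\zeta')$. Let $M$ be a connected neighbourhood of $(\zeta,\zeta')$ in the manifold
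\[
\{(a,a')\in N_m\times N'_m:g_m(a)=g'_m(a')\}
\]
of dimension $2r-c$. By \eqref{eq:equiv}, the map $\Psi(a,a',\theta)=(\varphi_\theta(a),\varphi_\theta(a'))$ sends an open subset of $M\times\hT$ into the corresponding manifold with index $m+1$. So the rank hypothesis of Lemma~\ref{lem:cont} holds.

Put $\delta(x)=f(\zeta,x)-f(\zeta',x)$. There is a non-empty open set of $x$ for which \eqref{eq:close} holds with $x$ in place of $x_0$ and the matrix $A_x$ at $\zeta$ is invertible. For such $x$, take $\theta=\theta(\zeta,x)$. Since $F'\perp V(\zeta')$,
\begin{equation}\label{eq:definite}
e'\cdot D\varphi_\theta(\zeta')e'=\gamma|e'|^2+\eta\,\delta(x)\,e'\cdot\nabla^2f(\zeta',x)e'\neq0\quad\text{for }e'\in F'\setminus\{0\}.
\end{equation}
If $(e,e')$ is tangent to $M$ at $(\zeta,\zeta')$ and $A_xe=0$, then $e=0$ and $e'\in F'$. Together with \eqref{eq:definite}, this shows that $\Psi(\cdot,\theta)$ is an immersion at $(\zeta,\zeta')$. Now
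\[
\Psi(\zeta,\zeta',\theta(\zeta,x))=(\gamma\zeta,\gamma\zeta'+u(x)),\qquad u(x)=\eta\,\delta(x)\nabla f(\zeta',x)\in V(\zeta').
\]
By Lemma~\ref{lem:cont}, each derivative $(0,\partial_{x_i}u)$ equals $(A_xe,D\varphi_\theta(\zeta')e')$ for a tangent vector $(e,e')$ of $M$. Again $e=0$ and $e'\in F'$. As $\partial_{x_i}u\in V(\zeta')$ is orthogonal to $e'$, \eqref{eq:definite} forces $e'=0$.

So $u$ is constant on an open set, and hence on $\R^{n_0}$. If $\delta\not\equiv0$, this gives $\dim V(\zeta')\leq1$, which is false. Thus $(p_m(w),p'_m(w))\in\Delta$. This holds for a set of $w$ of positive measure, and by analyticity for all $w\in\Theta^m$.
\end{proof}

\section{Synchronization via the statistical equilibrium}\label{sec:sync}

In this section we prove a zero-one law for the stationary two-point motion and deduce the theorems of the introduction from it. Let $(Z^*_n,\theta_n)_{n\in\Z}$ be the stationary process in which $Z_n^*$ has law $\pi$, $Z^*_{n+1}=\varphi_{\theta_n}(Z^*_n)$, and $\theta_n$ is independent of $(Z^*_j,\theta_{j-1})_{j\leq n}$. It is ergodic by (A2). The \emph{statistical equilibrium} $\mu_n$ is the conditional law of $Z_n^*$ given $(\theta_j)_{j<n}$. Writing $\varphi_{m,n}=\varphi_{\theta_{n-1}}\circ\dots\circ\varphi_{\theta_m}$, we have
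\begin{equation}\label{eq:equil}
\E\mu_0=\pi,\qquad\mu_{n+1}=\mu_n\circ\varphi_{\theta_n}^{-1},\qquad\pi\circ\varphi_{-n,0}^{-1}\to\mu_0\ \text{ weakly, a.s.},
\end{equation}
where the last statement is martingale convergence. Hence
\[
\nu=\E[\mu_0\otimes\mu_0]
\]
is invariant for the two-point motion. It is the weak limit of the laws of $(Z_n(\xi),Z_n(\xi'))$, where $\xi,\xi'$ are independent with law $\pi$. Random initializations are always taken independent of $(Z^*_n,\theta_n)_{n\in\Z}$. We begin with two auxiliary statements.

\begin{lemma}\label{lem:smooth}
Let $\nu^\circ$ be an invariant probability measure of the two-point motion with both marginals equal to $\pi$ and $\nu^\circ(\Delta)=0$. Write $\nu^\circ(d\zeta,d\zeta')=\pi(d\zeta)Q(\zeta,d\zeta')$. Then $Q^r(\zeta,\cdot)\ll\pi$ for $\pi$-a.e.\ $\zeta$.
\end{lemma}

\begin{proof}
Let $\Gamma_m$ be the set of pairs $\alpha=(z,z')\in S_0^2$ with $r_m(z)=r_m(z')=r$ and $c_m(z,z')=0$. By invariance, $\nu^\circ$-a.e.\ pair is in case (b) of Proposition~\ref{prop:two}, so $\nu^\circ(\Gamma_m)\to1$. For $\alpha\in\Gamma_m$, both marginals of the law of $(Z_m(z),Z_m(z'))$ are absolutely continuous with respect to $\pi$. We write this law as $\pi\otimes Q_\alpha$, with finite kernels $Q_\alpha$ that are measurable in $\alpha$. Invariance gives
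\[
Q\geq Q_{(m)}:=\int_{\Gamma_m}Q_\alpha\,\nu^\circ(d\alpha)\qquad\pi\text{-a.e.},
\]
and $\pi\otimes Q_{(m)}^r$ has mass at least $1-r(1-\nu^\circ(\Gamma_m))$. It is therefore enough to show that
\begin{equation}\label{eq:compose}
\pi\otimes(Q_{\alpha_1}\cdots Q_{\alpha_r})\ll\pi\otimes\pi\quad\text{for }\alpha_1,\dots,\alpha_r\in\Gamma_m .
\end{equation}

Fix $\alpha\in\Gamma_m$. Write the set of generic words as a countable union of open sets $W$ on which $p_m$ and $p'_m$ are submersions onto $r$-dimensional submanifolds $N_W$ and $N'_W$. Let $K_W(\zeta,\cdot)$ be the image under $p'_m$ of the volume measure on the fibre $W\cap p_m^{-1}(\zeta)$. By the coarea formula and Proposition~\ref{prop:one}(ii), $Q_\alpha(\zeta,\cdot)\ll\sum_WK_W(\zeta,\cdot)$ for $\pi$-a.e.\ $\zeta$. We set $Q_\alpha(\zeta,\cdot)=0$ for the remaining $\zeta$. This does not change the measure in \eqref{eq:compose}, because $\pi Q_{\alpha_i}\ll\pi$ for all $i$.

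Let us say that a measure has \emph{order} $j$ if it is absolutely continuous with respect to a countable sum of volume measures of submanifolds with dimensions between $j$ and $r$. We claim that $Q_\alpha$ maps measures of order $j<r$ to measures of order $j+1$. It suffices to apply one kernel $K_W$ to the volume measure of one submanifold $M$ with $j\leq\dim M\leq r$. Since $N_W$ is locally the zero set of analytic functions, $M\cap N_W$ differs from an open subset of $M$ by a null set. So we may assume that $M\subseteq N_W$. The resulting measure is absolutely continuous with respect to the image under $p'_m$ of the volume measure on
\[
\tilde M=W\cap p_m^{-1}(M),\qquad\dim\tilde M=\dim M+\dim\Theta^m-r .
\]
As $\ker Dp'_m$ has dimension $\dim\Theta^m-r$, the restriction of $p'_m$ to $\tilde M$ has rank at least $\dim M$. Equality holds exactly where $\ker Dp'_m$ is tangent to $\tilde M$. Suppose that the generic rank on a component of $\tilde M$ equals $\dim M$. Then both $\ker Dp_m$ and $\ker Dp'_m$ are everywhere tangent to this component, and so is $\fg_m$. Since $c_m=0$, the component is open, that is, $\dim M=r$. Hence on every component the generic rank is at least $\min(\dim M+1,r)$, which proves the claim.

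A Dirac measure has order $0$. So $Q_{\alpha_1}\cdots Q_{\alpha_r}(\zeta,\cdot)\ll\cH^r$ for every $\zeta$. For $\pi$-a.e.\ $\zeta$ this measure is carried by $N^\pi$, and \eqref{eq:compose} follows.
\end{proof}

\begin{lemma}\label{lem:L1}
For every Borel set $U\subseteq\R^d$, the map $\theta\mapsto\one_U\circ\varphi_\theta$ is continuous from $\Theta$ to $L_1(\pi)$.
\end{lemma}

\begin{proof}
Fix $\bar\theta\in\Theta$. By Lemma~\ref{lem:01}, $\pi$-a.e.\ point $\zeta$ lies on one of the manifolds $N$ of Proposition~\ref{prop:one}(ii) and has invertible $D\varphi_{\bar\theta}(\zeta)$. By Lemma~\ref{lem:cont}, there is a neighbourhood $O$ of $\zeta$ in $N$ such that the maps $\varphi_\theta|_O$, for $\theta$ near $\bar\theta$, are diffeomorphisms into one fixed $r$-dimensional manifold, with Jacobians bounded below. Approximating $\one_U$ on this manifold by continuous functions, we get $\one_U\circ\varphi_\theta\to\one_U\circ\varphi_{\bar\theta}$ in $L_1(O,\cH^r)$ as $\theta\to\bar\theta$. Countably many such sets $O$ carry $\pi$, and $\pi\ll\cH^r$. So the convergence holds in $\pi$-measure, and hence in $L_1(\pi)$.
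\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $\nu(\Delta)\in\{0,1\}$. Equivalently, the image of $\mu_0$ under $z\mapsto f_z$ is either a.s.\ without atoms or a.s.\ a Dirac measure.
\end{theorem}

\begin{proof}
\emph{Step 1: classes of equal mass.} Start the two-point motion in $\nu$. By Proposition~\ref{prop:two}, the indicator of $\Delta$ along the trajectory is a.s.\ eventually constant. Since it is stationary, it is a.s.\ constant in time. Let $[z]$ be the $\Delta$-class of $z$. It follows from \eqref{eq:equil} that $\mu_n([Z_n^*])$ does not depend on $n$, a.s. By ergodicity it equals its mean $\nu(\Delta)$.

Suppose that $0<\nu(\Delta)<1$. Then $\nu(\Delta)=1/k$ for an integer $k\geq2$, and $\mu_0$ is a.s.\ carried by $k$ classes of mass $1/k$ each. The conditional measure $\nu^\circ=\nu(\cdot\,|\,\Delta^c)$ is symmetric and invariant, with marginals $\pi$. Its kernel $Q$ is a self-adjoint contraction on $L_2(\pi)$, and Lemma~\ref{lem:smooth} applies to it.

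\emph{Step 2: extremal sets.} Let $U$ be a Borel set with $\nu^\circ(U\times U)=0$. Then a.s.\ the restriction of $\mu_0$ to $U$ is carried by a single class, and so $\pi(U)\leq1/k$. We call $U$ \emph{extremal} if equality holds. In this case, $U$ a.s.\ coincides with one of the $k$ classes up to a $\mu_0$-null set. So $\mu_0(U\setminus[z])=(1-\one_U(z))/k$ for $\mu_0$-a.e.\ $z$, which gives $Q\one_U=(1-\one_U)/(k-1)$. Hence $\one_U-1/k$ is an eigenfunction of $Q$ with eigenvalue $1/(1-k)$, and
\begin{equation}\label{eq:eigen}
\one_U-\frac1k=(1-k)^r\,Q^r\Big(\one_U-\frac1k\Big)\qquad\pi\text{-a.e.}
\end{equation}

\emph{Step 3: almost extremal sets.} Order the classes lexicographically by the values of their predictors on a fixed dense sequence of inputs. Let $A$ be the event that $Z_0^*$ lies in the first of the $k$ classes of $\mu_0$. It has probability $1/k$ and is measurable with respect to $Z_0^*$ and $(\theta_j)_{j<0}$. Given $\eps>0$, there is $n$ such that $A$ differs with probability at most $\eps$ from an event that depends only on $Z_0^*$ and $w=(\theta_{-n},\dots,\theta_{-1})$. The latter event has the form $\{Z^*_{-n}\in U_w\}$.

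Conditionally on the data, let $Z'_{-n}$ be an independent copy of $Z^*_{-n}$, and evolve it with the same data. The pair $(Z^*_{-n},Z'_{-n})$ has law $\nu$ and is independent of $w$. If both runs are in the first class at time $0$, then by Step~1 the pair was a.s.\ in $\Delta$ at time $-n$. Therefore
\[
\E\,\pi(U_w)\geq\frac1k-\eps,\qquad\E\,\nu^\circ(U_w\times U_w)\leq\frac{2\eps}{1-1/k}\leq4\eps .
\]
So some word $w$ satisfies $\pi(U_w)-\eps^{-1/2}\nu^\circ(U_w\times U_w)\geq1/k-\eps-4\sqrt\eps$. Letting $\eps\to0$, we obtain Borel sets $U_i$ with
\[
\liminf_{i\to\infty}\pi(U_i)\geq\frac1k,\qquad\nu^\circ(U_i\times U_i)\to0 .
\]

\emph{Step 4: an extremal set exists.} Along a subsequence, $\one_{U_i}$ converges weakly$^*$ in $L_\infty(\pi)$ to some $u$ with $0\leq u\leq1$. Put $u_i=\one_{U_i}-u$. By Lemma~\ref{lem:smooth}, $Q^ru_i\to0$ a.e., and hence in $L_2(\pi)$. Self-adjointness gives $\|Q^ju_i\|^2\leq\|u_i\|\,\|Q^{2j}u_i\|$ for all $j$. Descending along the powers of two, we get $\|Qu_i\|\to0$. Consequently,
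\[
\int u\,Qu\,d\pi=\lim_{i\to\infty}\nu^\circ(U_i\times U_i)=0,\qquad\int u\,d\pi\geq\frac1k .
\]
Thus $U=\{u>0\}$ is extremal.

\emph{Step 5: extremal sets contradict mixing.} Let $U$ be extremal and $U_\theta=\varphi_\theta^{-1}(U)$. By the invariance of $\nu^\circ$, we have $\nu^\circ(U_\theta\times U_\theta)=0$ for a.e.\ $\theta$. So $\pi(U_\theta)\leq1/k$, while the mean of $\pi(U_\theta)$ is $1/k$. Hence $U_\theta$ is extremal for a.e.\ $\theta$.

By Lemmas~\ref{lem:smooth} and~\ref{lem:L1}, for $\pi$-a.e.\ $z$ the function
\[
\theta\mapsto(1-k)^r\,Q^r\Big(\one_{U_\theta}-\frac1k\Big)(z)
\]
is continuous on $\Theta$. By \eqref{eq:eigen} and Fubini's theorem, for $\pi$-a.e.\ $z$ it agrees for a.e.\ $\theta$ with $\one_{U_\theta}(z)-1/k$, which takes only two values. Since $\Theta$ is connected, the function is constant. It follows that, for a.e.\ $\theta$, we have $P\one_U=\one_{U_\theta}$ $\pi$-a.e. So $P\one_U$ is again the indicator of an extremal set. By induction, $P^n\one_U\in\{0,1\}$ $\pi$-a.e.\ for every $n$. On the other hand, $P^n\one_U\to1/k$ on $\cA$. This contradiction proves the theorem.
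\end{proof}

We now derive the three theorems of the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By analyticity, the closed sets $\Delta_\eps=\{(z,z'):\|f_z-f_{z'}\|_X\leq\eps\}$ decrease to $\Delta$ as $\eps\to0$. If $\nu(\Delta)=0$, the portmanteau theorem gives (D) for initializations with law $\pi$. Truncating the densities extends this to absolutely continuous laws, and the last claim in (D) follows from Fatou's lemma.

If $\nu(\Delta)=1$, then $f_n^*=f_{Z_n^*}$ is a.s.\ a function of $(\theta_j)_{j<n}$. Let $\xi$ have law $\pi$ and fix $m\geq0$. By \eqref{eq:equil}, the law of $(\varphi_{m,n}(\xi),Z_n^*)$ converges weakly to $\nu$ as $n\to\infty$. Hence $\|f_{\varphi_{m,n}(\xi)}-f^*_n\|_X\to0$ in probability. The pair $(Z_m(z),\xi)$ is independent of $(\theta_j)_{j\geq m}$, and its law $P^m(z,\cdot)\otimes\pi$ has distance $\|P^m(z,\cdot)-\pi\|_{TV}$ from $\pi\otimes\pi$. So, for every $\eps>0$,
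\[
\limsup_{n\to\infty}\p\big(\|f_{Z_n(z)}-f_{\varphi_{m,n}(\xi)}\|_X>\eps\big)\leq\|P^m(z,\cdot)-\pi\|_{TV}.
\]
The triangle inequality and $m\to\infty$ give (S). Clearly, (S) and (D) exclude each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
(a) Fix $\beta\in(\lambda,0)$, and let $\xi,\xi'$ be independent with law $\pi$. The maps $\varphi_\theta$, $\theta\in\Theta$, are uniformly bounded in $C^2$ on a neighbourhood of $S$. In this situation, the local stable manifold theorem \cite[Section~5]{Ruelle}, which does not require invertibility, states the following (see also \cite[Lemma~3.1]{FGS}). There is an a.s.\ positive measurable radius $\rho=\rho(\xi,\theta_0,\theta_1,\dots)$ such that $|Z_n(\zeta)-Z_n(\xi)|=O(e^{\beta n})$ whenever $|\zeta-\xi|<\rho$.

The event $|\xi'-\xi|<\rho$ has positive probability, because $\xi\in S$ a.s. So (D) fails, and $\nu(\Delta)=1$. Since the classes are closed, every point of $\supp\mu_n$ has the predictor $f^*_n$. Moreover, $\varphi_{\theta_n}$ maps $\supp\mu_n$ into $\supp\mu_{n+1}$.

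By \eqref{eq:equil}, $\dist(Z_m(\xi),\supp\mu_m)\to0$ in probability, whereas the law of $\rho(Z_m(\xi),\theta_m,\theta_{m+1},\dots)$ does not depend on $m$. So a.s.\ there is a time $m$ at which the ball with this radius around $Z_m(\xi)$ meets $\supp\mu_m$. Hence
\begin{equation}\label{eq:attract}
\dist(Z_n(\xi),\supp\mu_n)=O(e^{\beta n})\quad\text{a.s.}
\end{equation}
As $f$ is Lipschitz on bounded sets, $\|f_{Z_n(\xi)}-f_n^*\|_X=O(e^{\beta n})$ a.s. By Fubini's theorem, there is a Borel set $S_\beta$ with $\pi(S_\beta)=1$ such that
\[
\|f_{Z_n(\zeta)}-f_{Z_n(\zeta')}\|_X=O(e^{\beta n})\quad\text{a.s., for all }\zeta,\zeta'\in S_\beta .
\]
For $z,z'\in\cA$, the probability that $Z_m(z)$ and $Z_m(z')$ both lie in $S_\beta$ tends to one. The Markov property and $\beta\downarrow\lambda$ give the claim.

(b) We use the Pesin formula for random diffeomorphisms, see \cite{LY} and \cite[Chapters~I and~IV]{LQ}. It applies to i.i.d.\ diffeomorphisms of a compact manifold which, together with their inverses, are bounded in $C^2$, and to an ergodic absolutely continuous stationary law. It states that the entropy of the stationary trajectory, conditional on the two-sided sequence of maps, is the sum of the positive Lyapunov exponents.

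By Lemma~\ref{lem:01}, $V=\R^d$ $\pi$-a.e. So $r=d$ by Lemma~\ref{lem:rank} and Proposition~\ref{prop:one}(i), and $\pi$ is absolutely continuous. Next, take a smooth $1$-Lipschitz map $\iota:\R^d\to O$ that is the identity near $S$, and a smooth compactly supported $\chi:\R^d\to[0,1]$ that equals one near $S$ and has a sufficiently small gradient. The maps $z\mapsto\eta\chi(z)\nabla\tilde R(\iota(z),\theta)$ have Lipschitz constants uniformly below one. Subtracting them from the identity gives diffeomorphisms of a large torus that agree with $\varphi_\theta$ near $S$. Hence the Pesin formula applies, and the entropy is at least $\lambda>0$.

Suppose that $\nu(\Delta)=1$. A point $z$ with $V(z)=\R^d$ is isolated in its class, so $\mu_0$ is purely atomic. The stationary sequence $\mu_n(\{Z_n^*\})$ is non-decreasing, and by ergodicity it is constant. So $\mu_0$ has a fixed finite number of atoms. Given the data, the trajectory $(Z^*_n)_{n\geq0}$ takes only this number of values, and the entropy is zero. This contradiction proves (D).
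\end{proof}

\begin{remark}
In the situation of Theorem~\ref{thm:B}(a), suppose that the class of $\pi$-a.e.\ point is an orbit of a fixed finite group $\Sigma$ of orthogonal maps. By \cite{Sussmann}, this is the case for $\tanh$ networks with one hidden layer and absolutely continuous $\pi$, with $\Sigma$ generated by permutations and sign changes of neurons. Then \eqref{eq:attract} and the argument following it give $\min_{\sigma\in\Sigma}|Z_n(z)-\sigma Z_n(z')|\to0$ exponentially fast, a.s., for all $z,z'\in\cA$.
\end{remark}

For Theorem~\ref{thm:C} we need a criterion for (A2). We call an invariant measure $\pi$ \emph{periodic} if there are $q\geq2$ disjoint Borel sets $Y_i$, $i\in\Z/q\Z$, of positive measure with $P(z,Y_{i+1})=1$ for all $z\in Y_i$.

\begin{lemma}\label{lem:harris}
Assume (A1) only.
\begin{enumerate}
\item[(i)] Let $\pi$ be an ergodic invariant probability measure that is not periodic. Suppose that $\eta|\nabla f(z,\cdot)|^2\not\equiv\gamma$ for $\pi$-a.e.\ $z$, and that $\pi(V=\R^d)>0$. Then (A2) holds.
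\item[(ii)] If $r_m(z)=d$, then $\zeta\mapsto P^m(\zeta,\cdot)$ is continuous in total variation at $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\pi$-a.e.\ $z$, ergodicity gives infinitely many $m$ with $P^m(z,\{V=\R^d\})>0$. By Lemma~\ref{lem:rank}, the rank $r_m(z)$ never decreases, and it increases after each of these times until it equals $d$. So $P^m(z,\cdot)$ has a Lebesgue density for large $m$, and by invariance $\pi$ has one as well. For $\pi$-a.e.\ $z$, no $P^m(z,\cdot)$ charges the zero set of the density of $\pi$, so that $P^m(z,\cdot)\ll\pi$ for large $m$. By ergodicity, such a point $z$ reaches every set of positive $\pi$-measure. The chain is thus $\pi$-irreducible on an absorbing set of full measure. An irreducible aperiodic chain with invariant law $\pi$ converges in total variation from $\pi$-a.e.\ point \cite[Theorem~4]{RR}.

(ii) Near almost every word, $w\mapsto\varphi_w(z)$ can be completed to a local diffeomorphism by some of the coordinates of $w$. The same coordinates work for all $\zeta$ near $z$, and the diffeomorphisms depend on $\zeta$ continuously in $C^1$. The claim follows from the change of variables formula, after approximating the density of $w$ in $L_1$ by finite sums of continuous functions supported in such neighbourhoods.
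\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
The constants $c,C>0$ below do not depend on $\eta$ or $\pi$, and $\eta$ is small.

\emph{Step 1: concentration at the minima.} Integrating the inequality $PR-R\leq-\eta|\nabla R|^2+C\eta^2$ gives $\int|\nabla R|^2d\pi\leq C\eta$. So we may assume that $K$ contains critical points. Let $\varrho$ be the distance to this finite set. By non-degeneracy, $|\nabla R|\geq c\varrho$ on $K$, and hence $\int\varrho^2d\pi\leq C\eta$.

Let $s\in K$ be a critical point that is not a local minimum. Let $e$ be a unit eigenvector as in the statement, with eigenvalue $-b<0$. The random variable $e\cdot\nabla\tilde R(s,\theta_0)$ depends non-trivially on the labels. So $\E(e\cdot\nabla\tilde R(z,\theta_0))^2\geq c$ on the support of a sufficiently localized smooth cutoff function $\chi\geq0$ that equals one near $s$. Put
\[
u=e\cdot(z-s),\qquad h=\sqrt{\eta+u^2},\qquad\psi=\chi h .
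\]
On $\supp\chi$ we have $-e\cdot\nabla R=bu+O(\varrho^2)$, and $\varrho\geq c$ on $\supp\nabla\chi$. Moreover, $\nabla^2\psi=\chi\eta h^{-3}e\otimes e+O(1)$ and $|\nabla^3\psi|\leq C/\eta$. Taylor's formula yields, on $K$,
\[
\frac{P\psi-\psi}\eta\geq\chi\Big(\frac{bu^2}h+\frac{c\eta^2}{2h^3}\Big)-C(\varrho^2+\eta)\geq c\sqrt\eta\,\chi-C(\varrho^2+\eta).
\]
For the last inequality, we use the first term in the bracket if $u^2\geq\eta$ and the second term otherwise. Integration gives $\int\chi\,d\pi\leq C\sqrt\eta$. Thus every fixed neighbourhood of the set of local minima in $K$ has mass $1-O(\sqrt\eta)$.

\emph{Step 2: the exponent.} Let $\ell(z)$ be the smallest eigenvalue of $\nabla^2R(z)$. For $z\in K$ and every unit vector $e$,
\[
\E\log|D\varphi_{\theta_0}(z)e|\leq-\eta\,\ell(z)+C\eta^2 .
\]
We iterate this along the chain started in $\pi$, with a uniformly distributed initial direction $e$. For such a direction, $\E\log|Ae|\geq\log\|A\|-C$ for every matrix $A$. We obtain $\lambda\leq-\eta\int\ell\,d\pi+C\eta^2$, which is negative by Step~1.

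\emph{Step 3: the assumptions.} Choose $\rho,a>0$ such that $V=\R^d$ and $\nabla^2R\geq aI$ within distance $11\rho$ of every local minimum in $K$. By Step~1, one of these minima, $s$, satisfies $\pi(|z-s|<\rho/2)>0$. Let $O$ be the closed ball with centre $s$ and radius $\rho$. For small $\eta$, the points of $O$ are regular. Also, on a fixed bounded neighbourhood of $K\cup O$, all $D\varphi_\theta$ with $\theta\in\Theta$ are invertible and $\eta|\nabla f(z,0)|^2<\gamma$. This gives (A3). By Lemma~\ref{lem:harris}(i), it remains to show that $\pi$ is not periodic.

A run started in $O$ stays within distance $2\rho$ of $s$ for $d$ steps. So $r_d=d$ on $O$, by Lemma~\ref{lem:rank}. By Lemma~\ref{lem:harris}(ii) and compactness, there is $\eps>0$ such that $P^d(z,\cdot)$ and $P^d(z',\cdot)$ are not mutually singular whenever $z,z'\in O$ and $|z-z'|<\eps$.

Any two points of $O$ are brought that close, inside $O$, with positive probability. Indeed, within distance $10\rho$ of $s$ we have
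\[
\E|\varphi_{\theta_0}(z)-\varphi_{\theta_0}(z')|^2\leq(1-a\eta)|z-z'|^2,\qquad\E|\varphi_{\theta_0}(z)-s|^2\leq(1-a\eta)|z-s|^2+C\eta^2 .
\]
Let $z,z'\in O$ and $n=\lceil T/\eta\rceil$, and let $\tau$ be the first time at which one of the two runs has distance more than $10\rho$ from $s$. Optional stopping and Markov's inequality give
\begin{align*}
\p(\tau\leq n)&\leq\frac{2(\rho^2+Cn\eta^2)}{100\rho^2},\\
\p(\tau>n,\ Z_n(z)\notin O\text{ or }Z_n(z')\notin O)&\leq2e^{-aT}+C\eta,\\
\p\big(\tau>n,\ |Z_n(z)-Z_n(z')|>\tfrac12|z-z'|\big)&\leq4e^{-aT}.
\end{align*}
For a large fixed $T$ and small $\eta$, these bounds add up to less than $1/2$. So with positive probability both runs are in $O$ at time $n$ and their distance is halved, and this can be repeated.

Suppose that $\pi$ is periodic. By ergodicity, the union of the sets $Y_i$ has full measure. So there is $z\in Y_i$ with $|z-s|<\rho/2$, and one step leads to a point $z'\in Y_{i+1}\cap O$. The runs started at $z$ and $z'$ are a.s.\ in different sets $Y_j$ at all times, and points in different sets have mutually singular $d$-step laws. This contradicts the two preceding paragraphs.
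\end{proof}

We finish by showing that both cases of Theorem~\ref{thm:A} occur for one model.

\begin{example}\label{ex}
Let $d\geq3$, $B=1$, $0<\gamma<1$, and $f(z,x)=\sin(z\cdot u+t)$ for $x=(u,t)\in\R^d\times\R$. Let $(u,t,y)$ be uniformly distributed on $\{|u|<1\}\times(0,2\pi)\times(-M,M)$.

Every point is regular with $V=\R^d$, so $r_d\equiv d$ by Lemma~\ref{lem:rank}. Every sufficiently large ball around the origin is mapped into itself. Samples with $u$ close to $0$ bring all its points close to the origin, where Lemma~\ref{lem:harris}(ii) applies. So a power of $P$ is a strict contraction in total variation on the probability measures on this ball. Hence (A2) holds with $\cA=\R^d$ and an absolutely continuous invariant law. With $a=z\cdot u+t$, we have
\[
D\varphi_\theta(z)=\gamma I-\eta(\cos2a+y\sin a)\,u\otimes u .
\]
For each $\theta$ this matrix is invertible for a.e.\ $z$, which gives (A3).

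If $\kappa>1+M$, all steps are uniform contractions, and (S) holds. On the other hand, $\varphi_\theta(z)-\varphi_\theta(z')$ is an affine function of $y$ whose slope has norm
\[
2\eta\,|u|\,\Big|\sin\frac{(z-z')\cdot u}2\Big|\,\Big|\sin\Big(t+\frac{(z+z')\cdot u}2\Big)\Big| .
\]
Integrating over $y$, then over $t$ and then over $u$, we obtain
\[
\E|\varphi_{\theta_0}(z)-\varphi_{\theta_0}(z')|^{-1/2}\leq\frac{C_d}{\sqrt{\eta M}}\big(1+|z-z'|^{-1/2}\big)
\]
with a constant $C_d$ that depends only on $d$. If $\eta M\geq4C_d^2$, then $\limsup_n\E|Z_n(z)-Z_n(z')|^{-1/2}\leq1$ for $z\neq z'$, so \eqref{eq:weights} fails. Since $z\mapsto f_z$ is injective, (S) fails too, and (D) holds.
\end{example}

\end{document}
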